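# When can coloring beat the degeneracy bound?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph with degeneracy $d$ can be colored greedily with $d+1$ colors. This bound is attained by complete graphs, and also by triangle-free graphs of enormous maximum degree. Are large cliques and enormous degrees the only obstacles to using fewer colors? In this paper, we show that they are, up to a polynomial. For every $\varepsilon>0$ there is a $c>0$ such that, for large $d$, every graph with degeneracy $d$, clique number at most $d^c$, and maximum degree $\Delta\le 2^{d^c}$ can be colored with at most $d-d/(\log\Delta)^{1+\varepsilon}$ colors. This is an analogue for degeneracy of the theorems of Brooks and Reed. It also holds for list coloring, and with half the maximum average degree in place of the degeneracy. Earlier results of this kind assumed that the graph has no triangles or has sparse neighborhoods. We show that the exponent $1+\varepsilon$ cannot be replaced by a number below 1. We also construct graphs with $O(d^{2.59})$ vertices that need $d+1$ colors although their clique-core gap is about $d/3$.

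**Keywords** vertex coloring; degeneracy; clique-core gap; Brooks' theorem; list coloring; coloring below degeneracy.

## 1 Introduction

The degeneracy $d$ of a graph bounds both its clique number $\omega$ and its chromatic number $\chi$:

$$\omega\le\chi\le d+1.$$

Walteros & Buchanan (2020) observed that the *clique-core gap* $g:=(d+1)-\omega$ is often tiny in real-life graphs, and they proved that maximum clique is easy when it is. In such graphs, the greedy coloring is also within $g$ colors of optimal. Some of their instances, however, have a large gap. Table 1 lists four. For these, the inequalities above say little about $\chi$.

Table 1: Instances with a large clique-core gap, from Table 3 of Walteros & Buchanan (2020). Here $\Delta$ is the maximum degree.

| Graph | $d$ | $\omega$ | $g$ | $\log_2\Delta$ |
|---|---|---|---|---|
| cit-Patents | 64 | 11 | 54 | 9.6 |
| wiki-Talk | 131 | 26 | 106 | 16.6 |
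| com-Orkut | 253 | 51 | 203 | 15.0 |
| kron_g500-simple-logn16 | 432 | 136 | 297 | 14.1 |

If a graph has no clique of size anywhere near $d+1$, must it be colorable with fewer than $d+1$ colors? For the weaker bound $\Delta+1$, the answer is yes, by classical theorems of Brooks (1941) and Reed (1998). For degeneracy, the answer is no: there are triangle-free graphs with $\chi=d+1$ for every $d$ (Zykov 1949, Descartes 1954). Computation is no easier. Walteros & Buchanan point out that deciding whether $\chi\le d+1-p$ is NP-hard already for $d=4$ and $p=2$, and they ask for better ways to parameterize coloring.

Both obstacles have degeneracy that is small in a certain sense. The hard instances have constant $d$, and the triangle-free examples have degrees at least exponential in $d$. In Table 1, by contrast, $d$ is several times larger than both $\omega$ and $\log\Delta$. Can the greedy bound be tight when $d$ is much larger than both?

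We prove that it cannot. There is an absolute constant $C$ such that, for every positive integer $p$,

$$\chi>d+1-p\quad\Longrightarrow\quad d\le(\omega+p+\log\Delta)^C .$$

Neither $\omega$ nor $\log\Delta$ can be dropped, as complete graphs and the triangle-free examples show. More precisely, when $d$ is large and both $\omega$ and $\log\Delta$ are at most a small power of $d$, we save $d/(\log\Delta)^{1+\varepsilon}$ colors. This is nearly the most that can be guaranteed.

These results are asymptotic. Our constants are far too large to certify anything about the graphs in Table 1, and we do not claim an efficient algorithm.

**Our Contributions.** In Section 2, we review earlier work and state the tools that we need. In Section 3, we prove the new bound (Theorem 1) and deduce the implication above (Corollary 1). In Section 4, we show that the saving is nearly optimal (Theorem 2), and that $\chi=d+1$ does not force a small clique-core gap even in graphs of polynomial size (Theorem 3). In Section 5, we conclude with open problems.

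## 2 Background

All graphs are finite and simple. The neighborhood of a vertex $v$ is $N(v)$, the subgraph of $G$ induced by $S$ is $G[S]$, and $\log$ is the base-2 logarithm. Given lists $L(v)$ of colors, an *$L$-coloring* is a proper coloring in which each vertex $v$ takes a color from $L(v)$. The list chromatic number $\chi_\ell(G)$ is the least $k$ such that an $L$-coloring exists whenever all lists have at least $k$ colors. Clearly $\chi\le\chi_\ell$.

### 2.1 Degeneracy and Sparsity

A graph is *$d$-degenerate* if its vertices can be ordered so that each has at most $d$ earlier neighbors. The degeneracy is the least such $d$. Our proof needs only a weaker property.

**Definition 1 ($d$-sparse)** *A graph is $d$-sparse if every vertex subset $S$ spans at most $d|S|$ edges.*

Equivalently, the maximum average degree is at most $2d$. Every $d$-degenerate graph is $d$-sparse, while a $d$-sparse graph can have degeneracy $2d$.

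### 2.2 Coloring Graphs without Large Cliques

In terms of the maximum degree, much is known. Reed (1998) showed that the saving over $\Delta+1$ is at least proportional to $\Delta+1-\omega$ for large $\Delta$. Johansson (1996) proved $\chi=O(\Delta/\log\Delta)$ for triangle-free graphs, and a recent preprint extends this to every fixed clique number (OpenAI 2026). Bonamy et al. (2022) save any constant factor when $\omega$ is a sufficiently small power of $\Delta$.

Less is known in terms of degeneracy. Kostochka & Stiebitz (2000) showed that $d$-sparse graphs of bounded clique number have $\chi\le(1+o(1))d$, which does not improve on the greedy bound. Kostochka & Nešetřil (1999) constructed $d$-degenerate graphs with $\chi=d+1$, large girth, and maximum degree bounded in terms of $d$. For the fractional chromatic number, Martinsson (2025) proved the bound $O(d/\log d)$ in triangle-free graphs, and Dhawan (2026) extended it to graphs whose neighborhoods have bounded chromatic number.

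The closest work is that of Bradač et al. (2026). They show that a triangle-free $d$-degenerate graph on $n\le2^{c'd}$ vertices, for a small constant $c'$, has $\chi=O(d/\log(d/\log n))$. They also extend this to graphs whose neighborhoods span few edges. They explain why their method is difficult to extend to $K_r$-free graphs with $r\ge4$, and they leave open whether such graphs need exponentially many vertices to have $\chi=d+1$. We are not aware of an earlier superpolynomial lower bound, even for $r=4$. Theorem 1 gives the lower bound $2^{d^c}$, on the maximum degree and hence on $n$, for all $r\le d^c$ at once.

### 2.3 Tools

Our one substantial external ingredient is the following case of the local theorem of Bonamy et al. (2022).

**Lemma 1 (Bonamy et al. (2022))** *Let $D$ be sufficiently large. Let $J$ be a graph whose degrees lie between $\ln^2D$ and $D$ and whose clique number is at most $w$, where $w\ge2$. If every vertex satisfies $|L(v)|\ge72\deg(v)\sqrt{\ln w/\ln\deg(v)}$, then $J$ has an $L$-coloring.*

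We use it in this form.

**Lemma 2** *For every positive integer $k$ there is a $c(k)>0$ such that the following holds for large $d$. If $\omega(J)\le2d^{c(k)}$, and every vertex satisfies $\sqrt d\le|L(v)|\le d$ and $\deg(v)\le k|L(v)|$, then $J$ has an $L$-coloring.*

*Proof.* Take two copies of $J$, with the same lists, and join the two copies of each vertex that has $\deg(v)<k|L(v)|$. No new triangle arises. By repeating this, we may assume that $\deg(v)=k|L(v)|$ for all $v$. With $w=2d^{c(k)}$, we have $\ln w/\ln\deg(v)\le3c(k)$ for large $d$. So Lemma 1 applies with $D=kd$ and $c(k)=1/(3(72k)^2)$. □

We also use two standard probabilistic tools; see Molloy & Reed (2002).

- *Local lemma.* Suppose that each of finitely many events has probability at most $q$ and is determined by a set of independent variables. If each event shares variables with at most $b$ others and $eq(b+1)\le1$, then with positive probability none occurs.
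- *Bounded differences.* Suppose that $f$ is a function of $k$ independent variables and that changing one variable changes $f$ by at most $b$. Then $\Pr(|f-\mathbb Ef|\ge s)\le2\exp(-2s^2/(kb^2))$.

## 3 A New Bound for Coloring

In this section, we prove the following theorem.

**Theorem 1** *For every $\varepsilon\in(0,1]$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$ be an integer and let $d\le\Delta\le2^{d^c}$. If $G$ is $d$-sparse, has maximum degree at most $\Delta$, and has $\omega(G)\le d^c$, then*

$$\chi_\ell(G)\le d-\frac{d}{(\log\Delta)^{1+\varepsilon}}.$$

We will split $G$ into layers and color them from the top down. In a greedy coloring, each colored neighbor may remove one color from the list of a vertex $v$. We lower this price in two ways. A neighbor in the layer of $v$, or in one of the two layers above it, will cost only $1/4$. A neighbor higher up will cost slightly less than 1, because some of these neighbors will share colors. Section 3.1 finds layers for which every vertex can afford these prices. Sections 3.2 and 3.3 show that the prices can be achieved.

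Define the function $B(a):=4\cdot16^a$ and the absolute constants

$$A_2:=8,\qquad A_1:=8B(A_2),\qquad K:=8B(A_1)B(A_2).$$

Let $c:=\min\{10^{-3},\varepsilon/50,c(3K)\}$, where $c(3K)$ comes from Lemma 2. Finally, let

$$H:=\lceil2\log\Delta\rceil,\qquad\delta:=2(\log\Delta)^{-1-\varepsilon}.$$

Throughout this section, $G$ is as in Theorem 1 and $d$ is large in terms of $\varepsilon$. In particular, $H$ is large, and

$$H\le3d^{0.001},\qquad d^{-0.002}\le\delta\le\tfrac18,\qquad2^H\ge2\Delta/\delta.$$

### 3.1 Splitting the Graph into Layers

We assign each vertex a nonnegative integer *height* $h(v)$. The price of a neighbor that lies $t$ levels higher is

$$\psi(t):=\begin{cases}0&\text{if }t<0,\\1/4&\text{if }0\le t\le2,\\1-2\delta&\text{if }t\ge3.\end{cases}$$

The *load* of $v$ is $\sum_{u\in N(v)}\psi(h(u)-h(v))$. The following procedure is a weighted relative of peeling by degree (Matula & Beck 1983, Barenboim & Elkin 2010).

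**layers**$(G)$

1. set $h(v)=0$ for every vertex $v$;
2. while some vertex $v$ has a neighbor $u$ with $h(u)>h(v)+H$, or has load greater than $(1-\delta)d$, increase $h(v)$ by one.

**Lemma 3** *The procedure **layers** terminates. So there are heights for which adjacent vertices differ in height by at most $H$ and every load is at most $(1-\delta)d$.*

*Proof.* Consider any moment of the procedure. Give each vertex the weight $2^{h(v)}$, and let $Z$ be the total weight. It suffices to show that $Z\le2n/\delta$, where $n$ is the number of vertices. The vertices of height 0 have total weight at most $n$. We classify the others by the reason for their latest increase.

If the reason was a high neighbor $u$, then $h(u)\ge h(v)+H$ now. Each $u$ accounts for at most $\Delta$ such vertices $v$. So these vertices have total weight at most $\Delta2^{-H}Z\le\delta Z/2$.

Otherwise, the reason was the load. Since $\psi$ is nondecreasing and heights never fall,

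$$(1-\delta)d<\sum_{u\in N(v)}\psi(h(u)-h(v)+1).$$

Multiply this by $2^{h(v)}$ and sum over all such $v$. An edge whose ends have heights $i$ and $i+t$, with $t\ge0$, contributes at most $2^i\psi(t+1)+2^{i+t}\psi(1-t)$ to the right side. This equals $\frac12\cdot2^i$ when $t=0$, $\frac34\cdot2^i$ when $t=1$, and $(1-2\delta)2^i$ when $t\ge2$. In every case it is at most $(1-2\delta)2^i$.

Let $S_s:=\{v:2^{h(v)}>s\}$. Since $G$ is $d$-sparse,

$$\sum_{uv\in E(G)}2^{\min\{h(u),h(v)\}}=\int_0^\infty|E(G[S_s])|\,ds\le d\int_0^\infty|S_s|\,ds=dZ.$$

So the vertices of the second kind have total weight at most $\frac{1-2\delta}{1-\delta}Z\le(1-\delta)Z$. Altogether, $Z\le n+(1-\delta/2)Z$. □

### 3.2 Pairing Nonadjacent Vertices

We want each later vertex to see repeated colors among its neighbors in a layer. Random colors achieve this if those neighbors include many nonadjacent pairs. However, they may form a nearly complete graph, even when $\omega$ is small. Reed (1998) handles nearly complete sets by deliberately giving selected nonadjacent pairs the same color. Our sets can overlap arbitrarily, so we need one distribution on pairs that serves all of them. We obtain it from the minimax theorem and dependent random choice (Fox & Sudakov 2011).

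**Definition 2 (dense set)** *For a given integer $m$, a set of $m$ vertices is dense if it lies in the neighborhood of some vertex and spans at least $m^2/4$ edges.*

**Lemma 4** *For every $\eta\in(0,1]$ there is a $\theta_0>0$ with the following property. Let $J$ have maximum degree at most $D$ and $\omega(J)\le m^{\eta/20}$, where $\theta:=m/D$ satisfies $m^{-1/16}\le\theta\le\theta_0$. Then there are weights $z(uw)\ge0$ on the nonadjacent pairs that have a common neighbor such that*

1. *the pairs containing any given vertex have total weight at most 1;*
2. *the pairs inside any dense set have total weight at least $\theta^{1+\eta}m/40$.*

*Proof.* We take $\theta_0$ small, which also forces $m$ to be large. If there are no dense sets, take $z=0$. Otherwise, let $\kappa:=\theta^{1+\eta}$. Call a collection of disjoint nonadjacent pairs, each with a common neighbor, a *pairing*.

We will show that, for every probability distribution on dense sets $X$, some pairing has at least $\kappa m/40$ pairs inside $X$ in expectation. By the minimax theorem, there is then a random pairing with this expectation for every fixed dense set. We let $z(uw)$ be the probability that it contains $uw$.

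Fix a distribution, and write

$$\pi(u):=\Pr(u\in X),\qquad\pi(uw):=\Pr(u,w\in X),\qquad\pi^*(uw):=\max\{\pi(u),\pi(w)\}.$$

Note that $\sum_u\pi(u)=m$. Take a maximal pairing among the nonadjacent pairs with $\pi(uw)>\kappa\pi^*(uw)$. Each such pair lies in a dense set, so it has a common neighbor. Let $M$ be the set of paired vertices. The expected number of chosen pairs inside $X$ is at least $\frac\kappa2\sum_{u\in M}\pi(u)$. So we are done unless $\sum_{u\in M}\pi(u)<m/20$. We assume this and find a clique that is too large.

*Step 1: finding a set of correlated vertices.* Let $V':=\{u\notin M:\pi(u)>0\}$. By maximality,

$$\pi(uw)\le\kappa\pi^*(uw)\quad\text{for all distinct nonadjacent }u,w\in V'.\tag{1}$$

Let $E'$ be the edge set of $J[V']$. The expected number of edges of $E'$ inside $X$ is at least $m^2/4-m^2/20=m^2/5$. Also, $\sum_{uw\in E'}\pi^*(uw)\le Dm$. By the Cauchy–Schwarz inequality,

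$$\mathbb E\sum_{uw\in E',\,u,w\in X}\frac{\pi(uw)}{\pi^*(uw)}=\sum_{uw\in E'}\frac{\pi(uw)^2}{\pi^*(uw)}\ge\frac{(m^2/5)^2}{Dm}=\frac{\theta m^2}{25}.$$

Fix an outcome $X_0$ for which the inner sum is at least $\theta m^2/25$. Partition $X_0\cap V'$ into the sets $Q_i:=\{u\in X_0\cap V':2^i\le\pi(u)<2^{i+1}\}$, and let $a_i:=|X\cap Q_i|$. Counting ordered pairs gives

$$\frac{2\theta m^2}{25}\le\mathbb E\sum_{i,j}a_ia_j2^{-\max\{i,j\}}\le6\sum_i2^{-i}\,\mathbb Ea_i^2.$$

The second inequality uses $a_ia_j2^{-\max\{i,j\}}\le2^{-|i-j|/2}(2^{-i}a_i^2+2^{-j}a_j^2)/2$ and $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$.

Since $\sum_i|Q_i|\le m$, some nonempty $Q:=Q_i$ satisfies $\mathbb Ea_i^2\ge2^i\theta m|Q|/75$. Put $P:=2^i$ and $f:=|X\cap Q|/|Q|$. Then

$$2P\ge\mathbb Ef\ge\mathbb Ef^2\ge\frac{P\theta m}{75|Q|}\ge\frac{P\theta}{75}.$$

In particular, $|Q|\ge\theta m/150\ge\theta^2m$.

*Step 2: conditioning.* Outcomes with $f<\theta^2$ contribute at most $2P\theta^2$ to $\mathbb Ef^2$. So the other outcomes contribute at least $P\theta/100$. Cover $[\theta^2,1]$ by at most $3\log(1/\theta)$ intervals $[s,2s)$ with $s\ge\theta^2$. For one of these values of $s$,

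$$\Pr(f\ge s)\ge\frac{P\theta}{1200s^2\log(1/\theta)}.$$

Condition on $f\ge s$. The vertices of $Q$ now lie in $X$ with average probability at least $s$. By (1), a nonadjacent pair in $Q$ lies in $X$ with probability at most

$$\frac{2P\kappa}{\Pr(f\ge s)}\le2400s^2\theta^\eta\log(1/\theta)\le s^2\theta^{\eta/2}.$$

*Step 3: finding the clique.* Let $t$ be the least integer with $\theta^t\le m^{-1/8}$, so that $\theta^t\ge m^{-3/16}$. Let $Y$ be the intersection of $Q$ with $t$ independent samples from the conditioned distribution. By convexity,

$$\mathbb E|Y|\ge|Q|s^t\ge m\theta^{2t+2}\ge m^{1/2}.$$

If $\bar e$ is the number of nonadjacent pairs in $Y$, then

$$2\,\mathbb E\bar e\le|Q|^2s^{2t}\theta^{\eta t/2}\le(\mathbb E|Y|)^2m^{-\eta/16}.$$

Turán's theorem gives $|Y|^2\le\omega(J)(|Y|+2\bar e)$. Taking expectations and dividing by $\omega(J)(\mathbb E|Y|)^2$, we obtain

$$\frac1{\omega(J)}\le m^{-1/2}+m^{-\eta/16}<m^{-\eta/20}.$$

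This is a contradiction. □

### 3.3 Coloring One Layer

In the next lemma, $U$ is the layer to be colored, and $W$ consists of vertices that will be colored later.

**Lemma 5** *Let $U$ and $W$ be disjoint vertex sets of $G$, and write $y(v):=|N(v)\cap U|$. Suppose that every $v\in U\cup W$ has $y(v)\le4d$ and has a list with $\delta d/K\le|L(v)|\le d$. Suppose also that $y(u)\le K|L(u)|$ for every $u\in U$.*

*Then $G[U]$ has an $L$-coloring with the following properties. For $v\in W$, let $x:=|L(v)|$ and $y:=y(v)$, and let $x^+$ be the number of colors in $L(v)$ that do not appear on $N(v)\cap U$.*

*(a) If $y\le A_tx$, where $t\in\{1,2\}$, then $x^+\ge x/B(A_t)$.*

*(b) If $y\ge x/(2H)$, then $x^+\ge x-(1-4\delta)y$.*

*Proof.* We color $U$ in two phases. The first colors a small part of $U$ and secures (b). The second completes the coloring and secures (a).

**Phase 1.** Partition $U$ into the classes $U_j:=\{u\in U:2^j\le|L(u)|<2^{j+1}\}$. At most $\lambda:=\lceil\log(K/\delta)\rceil+1=O(\log H)$ classes are nonempty. We partially color them one at a time, ensuring that

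$$\text{each }v\in U\cup W\text{ has at most }\frac{|N(v)\cap U_j|}{40K}+d^{0.8}\text{ colored neighbors in }U_j.\tag{2}$$

All lists have at least $d^{0.99}$ colors. Summing (2) over the classes therefore shows that

$$\text{if }y(v)\le K|L(v)|,\text{ then }v\text{ loses at most a quarter of }L(v)\text{ in Phase 1.}\tag{3}$$

Consider a nonempty class $U_j$, and set

$$\ell:=2^{j-1},\qquad D:=4K\ell,\qquad m:=\left\lfloor\frac{\ell}{8H\lambda}\right\rfloor,\qquad\theta:=\frac mD,\qquad\eta:=\frac\varepsilon2.$$

The graph $G[U_j]$ has maximum degree at most $D$. We have $\ell\ge d^{0.99}$ and $m\ge d^{0.98}$. Also, $\theta=\Theta(1/(H\lambda))$, so $d^{-0.01}\le\theta\le\theta_0$. Finally, $\omega(G)\le d^{\varepsilon/50}\le m^{\eta/20}$. Hence Lemma 4 applies to $G[U_j]$ and gives weights $z$.

An *item* is either a weighted pair from Lemma 4 or a single vertex of $U_j$, which gets weight $z=1$. The items containing a given vertex have total weight at most 2. We run the following variant of the naive coloring procedure (Molloy & Reed 2002). Step 1 is possible because (2) holds for the earlier classes.

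**trial**$(U_j)$

1. for each $u\in U_j$, fix a set $L'(u)\subseteq L(u)$ of $\ell$ colors not yet used on its neighbors;
2. independently for each color $\gamma$ and item $e$, let $e$ *fire in $\gamma$* with probability $z(e)/(20D)$;
3. say that $u$ *tries* $\gamma$ if $\gamma\in L'(u)$ and some item containing $u$ fires in $\gamma$;
4. give $u$ the color $\gamma$ if this is the only color that $u$ tries and no neighbor of $u$ tries it.

The partial coloring stays proper. A vertex tries some color with probability at most $\ell/(10D)=1/(40K)$. So (2) holds in expectation, even without the term $d^{0.8}$.

*Repeated colors.* Fix a color $\gamma$, and let $X$ be a set of $2m$ vertices $u\in U_j$ with $\gamma\in L'(u)$. We claim that

$$\Pr(\text{at least two vertices of }X\text{ get }\gamma)\ge\theta^{2+\eta}/4000.\tag{4}$$

For nonadjacent $u,w\in X$, let $\mathcal E_{uw}$ be the event that both get $\gamma$ and no other vertex of $X$ tries $\gamma$. These events are disjoint. Suppose that the items $\{u\}$ and $\{w\}$ both fire in $\gamma$, or that the item $\{u,w\}$ does. Then $\mathcal E_{uw}$ holds unless one of two things happens:

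- another item meeting $X\cup N(u)\cup N(w)$ fires in $\gamma$;
- $u$ or $w$ tries another color.

At most $3D$ vertices of $U_j$ lie in $X\cup N(u)\cup N(w)$, so these have total probability at most $3/10+2/(40K)<1/2$. Therefore

$$\Pr(\mathcal E_{uw})\ge\frac12\max\left\{\frac1{(20D)^2},\frac{z(uw)}{20D}\right\}.\tag{5}$$

The same reasoning shows that a vertex $u$ gets a given color of $L'(u)$ with probability at least $1/(40D)$.

If every vertex of $X$ has fewer than $m$ neighbors in $X$, then $X$ contains at least $m^2$ nonadjacent pairs. Otherwise, $X$ contains $m$ vertices with a common neighbor. These either form a dense set or contain at least $m^2/5$ nonadjacent pairs. So $X$ contains either $m^2/5$ nonadjacent pairs or pairs of total weight at least $\theta^{1+\eta}m/40$. In both cases, summing (5) proves (4).

*Expected saving.* For $v\in W$, let $Y:=N(v)\cap U_j$. Define the *saving*

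$$S:=(\text{number of colored vertices in }Y)-(\text{number of colors of }L(v)\text{ appearing on }Y).$$

Let $Y_\gamma:=\{u\in Y:\gamma\in L'(u)\}$, so that $\sum_\gamma|Y_\gamma|=\ell|Y|$. Put $\sigma:=\theta^{1+\eta}/8000$.

A color $\gamma\notin L(v)$ contributes at least $|Y_\gamma|/(40D)\ge\sigma|Y_\gamma|/D$ to $\mathbb ES$. For $\gamma\in L(v)$, choose $\lfloor|Y_\gamma|/(2m)\rfloor$ disjoint $2m$-subsets of $Y_\gamma$. The contribution of $\gamma$ to $S$ is at least the number of these subsets in which two vertices get $\gamma$. By (4), its expectation is at least $\sigma(|Y_\gamma|-2m)/D$. Hence

$$\mathbb ES\ge\frac\sigma D\,(\ell|Y|-2mx).$$

Suppose that $y\ge x/(2H)$, and that $U_j$ is a class containing the most neighbors of $v$. Then $|Y|\ge y/\lambda\ge x/(2H\lambda)$, so $2mx\le\ell|Y|/2$. Since $\delta=O(H^{-1-\varepsilon})$ and $H$ is large,

$$\mathbb ES\ge\frac{\sigma y}{8K\lambda}=\Omega\left(\frac{y}{H^{1+\varepsilon/2}\log^3H}\right)\ge5\delta y.\tag{6}$$

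Moreover, $\delta y\ge\delta^2d/(2HK)\ge d^{0.99}$.

*Concentration.* Fix $v\in U\cup W$, and define $Y$ and $Y_\gamma$ as above. Let $f$ be the number of colored vertices in $Y$ or, when $v\in W$, the saving $S$. Changing the color or the colored status of one vertex of $Y$ changes $f$ by at most 1. Only colors with $Y_\gamma\neq\emptyset$ matter. Partition them greedily into at most $\ell+1\le d$ groups, each with $\sum_\gamma|Y_\gamma|\le2|Y|$. Regard all firing decisions for the colors of one group as a single random variable.

For a group, count the pairs $(e,\gamma)$ such that $\gamma$ is in the group, $e$ meets $Y_\gamma$, and $e$ fires in $\gamma$. This is a sum of independent indicators with mean at most $|Y|/(5D)\le d^{0.01}$. Call the group *tame* if the count is at most $d^{0.1}$. By the Chernoff bound, this fails with probability at most $\exp(-d^{0.1})$.

Condition on all groups being tame. They remain independent, and $\mathbb Ef$ changes by at most 1. Changing one tame group to another tame outcome affects only those vertices of $Y$ that try one of its colors before or after the change. There are at most $4d^{0.1}$ of them. By the bounded differences inequality, and after removing the conditioning,

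$$\Pr(|f-\mathbb Ef|>d^{0.8})\le\exp(-d^{0.05}).$$

These events for $v$ depend only on items that contain a vertex within distance 2 of $v$. The two vertices of a pair are at distance 2. So the events for vertices at distance more than 6 share no variables. Since $\Delta^7\le2^{7d^{0.001}}$, the local lemma gives an outcome in which none of these deviations occurs. We fix such an outcome.

Now (2) holds. If $y\ge x/(2H)$, then (6) gives $S\ge4\delta y$ in some class. However the coloring of $U$ is completed, at most $y-S$ colors of $L(v)$ appear on $N(v)\cap U$. This proves (b).

**Phase 2.** Delete from each list the colors now used on neighbors. Let $U^*$ be the set of uncolored vertices of $U$. By (3), each of them retains at least three quarters of its list.

In $G[U^*]$, replace each vertex by two adjacent copies with the same list, joining all copies of adjacent vertices. The new graph has clique number at most $2d^c$, and each degree is at most $3K$ times the size of the remaining list. By Lemma 2, it can be colored from these lists. Thus each $u\in U^*$ is offered two colors, and adjacent vertices are offered disjoint pairs. Let each vertex choose one of its two colors uniformly and independently. Every outcome is a proper coloring.

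Let $v\in W$ satisfy $y\le A_tx$. Since $A_t\le K$, it retains $x^*\ge x/2$ colors after Phase 1, by (3). If a retained color $\gamma$ is offered to $n_\gamma$ neighbors of $v$, then it survives with probability $2^{-n_\gamma}$. We have $\sum_\gamma n_\gamma\le2y$, so convexity gives

$$\mathbb Ex^+\ge x^*2^{-2y/x^*}\ge\frac x2\,16^{-A_t}=\frac{2x}{B(A_t)}.$$

The value $x^+$ depends on at most $4d$ choices, and each changes it by at most 1. Since $x/B(A_t)\ge d^{0.9}$, property (a) fails with probability at most $2\exp(-d^{0.8}/2)$. The events for vertices at distance more than 2 share no variables. The local lemma gives an outcome in which (a) holds for every $v\in W$. □

### 3.4 Analysis of the Coloring

*Proof of Theorem 1.* Take heights as in Lemma 3. For a vertex $v$, let $y_t$ be the number of its neighbors of height $h(v)+t$. Then $y_t=0$ for $t>H$, and

$$\frac{y_0+y_1+y_2}4+(1-2\delta)\sum_{t=3}^Hy_t\le(1-\delta)d.\tag{7}$$

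In particular, $y_t\le4d$ for all $t\ge0$. Define the *budgets* of $v$ by

$$\begin{aligned}\rho_0&:=(y_0+\delta d)/K,\\\rho_t&:=B(A_t)\rho_{t-1}+y_t/A_t&&(t=1,2),\\\rho_t&:=\frac{\rho_{t-1}+(1-4\delta)y_t}{1-2\delta/H}&&(3\le t\le H).\end{aligned}$$

The budgets increase with $t$. By the choice of $A_1$, $A_2$, and $K$, we have $\rho_2=(y_0+y_1+y_2+\delta d)/8$. Using $(1-2\delta/H)^H\ge1-2\delta\ge1/2$, the inequality $1-4\delta\le(1-2\delta)^2$, and (7), we obtain

$$\rho_H\le2\rho_2+(1-2\delta)\sum_{t=3}^Hy_t\le\left(1-\tfrac34\delta\right)d.$$

Suppose that all lists have at least $(1-\frac34\delta)d$ colors. We color the vertices in order of decreasing height and maintain the following invariant. Just before the vertices of height $i$ are colored, each vertex $v$ with $h(v)\le i$ has at least $\rho_t$ available colors, where $t=\min\{i-h(v),H\}$. This holds at the start.

Let $U$ be the set of vertices of height $i$, and let $W:=\{v:i-H\le h(v)<i\}$. Lower vertices have no neighbors in $U$, so their invariant is unaffected. Give each $v\in U\cup W$ a list of exactly $x=\lceil\rho_t\rceil$ available colors, where $t=i-h(v)$. The hypotheses of Lemma 5 hold, and we color $U$ accordingly.

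It remains to check that $x^+\ge\rho_{t-1}$ for $v\in W$. If $t\in\{1,2\}$, then $y_t\le A_tx$, and (a) gives $x^+\ge x/B(A_t)\ge\rho_{t-1}$. If $t\ge3$, then

$$x^+\ge\left(1-\frac{2\delta}H\right)x-(1-4\delta)y_t\ge\rho_{t-1}.$$

Here the first inequality follows from (b) when $y_t\ge x/(2H)$, and from $x^+\ge x-y_t$ otherwise.

Thus the whole graph is colored, and $\chi_\ell(G)\le\lceil(1-\frac34\delta)d\rceil\le(1-\delta/2)d$. This is the claimed bound. □

**Corollary 1** *There is an absolute constant $C$ with the following property. Let $G$ have degeneracy $d\ge1$, clique number $\omega$, and maximum degree $\Delta$, and let $p$ be a positive integer. If $\chi_\ell(G)>d+1-p$, then $d\le(\omega+p+\log\Delta)^C$.*

*Proof.* Take $c\le10^{-3}$ and $d_0$ from Theorem 1 with $\varepsilon=1$. Suppose that $d\ge d_0$ and that $\omega$, $p$, and $\log\Delta$ are all at most $d^c$. Then $\chi_\ell(G)\le d-d^{1-2c}\le d-p$, a contradiction. So $d<d_0$ or $d<(\omega+p+\log\Delta)^{1/c}$. Since $\omega+p\ge3$, a large enough $C$ covers both cases. □

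## 4 Further Observations

Could we save a constant fraction of the colors? And could $\chi=d+1$ force a clique of size nearly $d$ in graphs of moderate size? Two constructions show that the answer to both questions is no.

### 4.1 The Saving Is Nearly Optimal

Our first construction is in the spirit of Zykov (1949). It attaches copies of a graph to a few sampled subsets, one of which must receive almost distinct colors.

**Theorem 2** *For every $c\in(0,1)$ there is a constant $C_c$ such that the following holds for large $d$ and $d^2\le\Delta\le2^{d^{c/2}}$. Some $d$-degenerate graph with at most $\Delta$ vertices has $\omega\le d^c$ and*

$$\chi\ge d-C_c\,\frac{d\,(\log\log\Delta)^2}{\log\Delta}.$$

*Proof.* Fix an integer $j>8/c$. There is a $d$-vertex graph $R$ with independence number at most $j$ and clique number at most $d^{c/2}$. Indeed, delete each edge of $K_d$ independently with probability $q=d^{-c/4}$. The expected number of independent sets of size $j+1$ is at most $d^{j+1}q^{j(j+1)/2}=o(1)$. The expected number of cliques of size $t=\lceil d^{c/2}\rceil$ is at most $d^te^{-qt(t-1)/2}=o(1)$.

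Let $\beta:=12(\log\log\Delta)^2/\log\Delta$ and $N:=\lceil2\beta^{-2}\ln d\rceil$. For large $d$, we have $4\beta j<1$ and $\beta^2d\ge1$. We define graphs $G_k$ for $0\le k\le d$ recursively. If $k<\beta d$, then $G_k$ has no vertices.

Otherwise, take a $k$-vertex induced subgraph $R_k$ of $R$, and let $b:=\lceil\beta k\rceil\le2\beta k$. Choose $N$ vertex subsets of $R_k$, each of size $b$, so that every pair of vertices lies in at most $8\beta^2N$ of them. Independent random subsets work with positive probability, since by the Chernoff bound a given pair fails with probability at most $e^{-4\beta^2N/3}\le d^{-8/3}$. For each subset, add a new copy of $G_{k-b}$ and join it completely to that subset. This defines $G_k$. By induction, placing $R_k$ first in the ordering shows that $G_k$ is $(k-1)$-degenerate.

In a proper coloring, $R_k$ has at most $kj/2$ pairs of equal color. So one of the subsets contains at most $4\beta^2kj\le4\beta jb$ such pairs. It has at least $(1-4\beta j)b$ distinct colors, none of which appears on the attached copy. Hence

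$$\chi(G_k)\ge(1-4\beta j)b+\chi(G_{k-b}).$$

It follows that $\chi(G_d)\ge(1-4\beta j)(1-\beta)d\ge(1-5\beta j)d$.

The number $T$ of levels in the recursion satisfies

$$T\le1+\beta^{-1}\ln(1/\beta)\le\frac{\log\Delta}{6\log\log\Delta}.$$

Since $N\le(\log\Delta)^3$, the graph $G_d$ has at most $dN^T\le d\sqrt\Delta\le\Delta$ vertices. A clique meets at most one of the graphs $R_k$ on each level, so $\omega(G_d)\le Td^{c/2}\le d^c$. □

### 4.2 The Greedy Bound Can Be Tight When the Gap Is Large

**Theorem 3** *For every $d\ge2$, there is a graph with degeneracy $d$, chromatic number $d+1$, clique-core gap at least $\lfloor(d+1)/3\rfloor$, and $O(d^{1+\log3})=O(d^{2.59})$ vertices.*

*Proof.* Adding a vertex adjacent to all others increases $d$, $\chi$, and $\omega$ by one. So we may assume that $d+1=3b$ for an integer $b$.

A *couple* consists of two disjoint $b$-cliques with no edges between them. To *expand* a couple $(P,Q)$, first add three $b$-cliques $X_1,X_2,X_3$, each joined completely to $P\cup Q$. Then add three $b$-cliques $Y_1,Y_2,Y_3$, where $Y_i$ is joined completely to the two cliques $X_j$ with $j\ne i$. The three couples $(X_i,Y_i)$ are the children of $(P,Q)$.

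Start with one couple as generation 0, and expand every couple in generations $0,1,\dots,T$, where $T:=\lfloor\log b\rfloor+1$. The resulting graph has $O(b3^T)=O(b^{1+\log3})$ vertices. In the order of creation, the earlier neighbors of a vertex lie in its own $b$-clique and in at most two other $b$-cliques, which have no edges between them. So the graph is $(3b-1)$-degenerate and has $\omega\le2b$.

Suppose that it has a proper coloring with $3b-1$ colors. Consider an expanded couple whose cliques share $r$ colors. Exactly $b-1+r$ colors are absent from this couple, and each $X_i$ uses all but $r-1$ of them. In particular, $r\ge1$.

A color used by exactly one $X_i$ is missed by the other two, so there are at most $3(r-1)/2$ such colors. Any color shared by $X_i$ and $Y_i$ is of this kind. Hence some child shares at most $(r-1)/2$ colors. The first couple shares at most $b$ colors, so some couple of generation $T$ shares at most $b/2^T<1$. This contradicts $r\ge1$. Therefore $\chi=3b$, and the degeneracy is exactly $3b-1$. □

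## 5 Conclusion

We asked when a graph can be colored with fewer colors than the degeneracy bound provides. A small clique-core gap leaves little to save, and by Theorem 3 even a gap of about $d/3$ may leave nothing. But once $d$ is large and exceeds a sufficiently large fixed power of both $\omega$ and $\log\Delta$, at least $d/(\log\Delta)^{1+\varepsilon}$ colors can be saved, where the power depends on $\varepsilon$. Theorem 2 shows that this is nearly optimal. Consequently, although the question "Is $\chi\le d+1-p$?" is NP-hard, all of its "no" instances have degeneracy polynomially bounded in $\omega+p+\log\Delta$.

### 5.1 Open Problems

Our exponent $c$ is very small. For $d$-sparse graphs, the exponent in the clique condition cannot exceed $1/2$. Indeed, the complements of the triangle-free graphs of Kim (1995) on $2d$ vertices are $d$-sparse and have $\chi\ge d$ and $\omega=O(\sqrt{d\log d})$. This example does not apply to degeneracy.

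**Open Problem 1** *Must a graph with degeneracy $d$, chromatic number $d+1$, and $d^{O(1)}$ vertices have a clique of size $d^{1-o(1)}$?*

Our proof uses Lemma 1 only as an existence statement, which leads to a second question.

**Open Problem 2** *Can the coloring in Theorem 1 be found in polynomial time?*
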